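\documentclass[leqno, 11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\BKE}{\mathit{S5BKE}}
\newcommand{\Grz}{\mathit{Grz.3}}
\newcommand{\Der}{\mathit{Der}}
\newcommand{\Full}{\mathit{Full}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Pow}{\mathit{Pow}}
\newcommand{\hK}{\hat K}
\newcommand{\hB}{\hat B}
\newcommand{\aft}{\mathsf{aft}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\ptr}{\mathsf{ptr}}
\newcommand{\El}{\mathit{El}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\tl}{\mathsf{t}}

\begin{document}

\title{The collapse of knowledge into evidence}
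\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka and Pinto introduced a logic of belief, knowledge and evidence, with a frame semantics meant to keep strong forms of knowledge from collapsing into evidence. We study the problem whether a given additional axiom forces this collapse. We assume that belief satisfies $\mathit{KD45}$ and that knowledge satisfies a consistent normal extension $\Lambda$ of $S4$. The collapse may be required to be derivable, to hold on all full frames (where every set of worlds is a proposition), or to hold on all Kripke frames. If $\Lambda$ has finite depth, the three problems coincide and are NP-complete. Otherwise they are pairwise different: the first is undecidable, the second is $\Pi^1_2$-hard, and the third is at least as hard as validity in full second-order logic. For axioms that omit one of the three operators, the problems coincide and are in NP at every depth.
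\end{abstract}

\section{Introduction}

This paper examines when additional epistemic axioms make knowledge coincide with evidence, and how hard it is to recognize that they do.

The logic $\BKE$ of Lewitzka and Pinto \cite{lp} has operators $\square$, $K$, $B$ for evidence, knowledge and belief. Evidence is truth at all worlds. It implies knowledge, and knowledge implies belief. The converse principle
\begin{equation}\label{col}
Kx\rightarrow\square x
\end{equation}
is the \textit{collapse} of knowledge into evidence. The system is offered as a basis for stronger axioms. Its frames represent knowledge and belief by filters of propositions instead of accessibility relations, so that the semantics should not produce a collapse which the axioms do not yield \cite[Remark 3.12]{lp}. Each frame also specifies which sets of worlds count as propositions.

How much of this generality is needed? Could one admit all sets of worlds as propositions, or even return to accessibility relations, without creating a collapse? And can one test whether a proposed axiom creates one?

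We consider these questions for an agent whose beliefs are positively and negatively introspective and whose knowledge obeys a consistent normal logic $\Lambda\supseteq S4$. The answers depend on whether $\Lambda$ has finite depth, as $S5$ and $S4.4$ do, or infinite depth, as $S4$, $S4.2$ and $S4.3$ do. For a given axiom $\alpha$, we obtain the following (Corollary \ref{main}).

\begin{center}
\begin{tabular}{l|c|c}
Given $\alpha$, is (\ref{col}) \dots & finite depth & infinite depth\\ \hline
derivable? & NP-complete & undecidable\\
valid on all full frames? & NP-complete & $\Pi^1_2$-hard\\
valid on all relational frames? & NP-complete & hard for second-order validity
\end{tabular}
\end{center}

At finite depth the three questions always have the same answer.\footnote{This includes $S5$-knowledge, the example discussed in \cite[Remark 3.12]{lp}. The collapse described there disappears if a relational frame may contain several equivalence classes.} At infinite depth they are pairwise different. In particular, the completeness theorem of \cite{lp}, which carries over to all axiomatic extensions, cannot be strengthened for these extensions by requiring that the propositions form a power set, or even a countably complete algebra. The lower bounds also apply to $\BKE$ itself, since introspection can be made part of $\alpha$. For finitely axiomatizable $\Lambda$ we determine the exact degrees of the first and the third problem. For full frames at infinite depth we do not know whether our bound is exact.

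Incompleteness and undecidability are of course familiar in modal logic. Fine \cite{fine74} found a Kripke incomplete extension of $S4$. Gerson \cite{ger1} and Litak \cite{lit} extended such results to neighbourhood frames and complete algebras, and Gerson \cite{ger2} separated neighbourhood frames from Kripke frames above $S4$. Many properties of finitely axiomatized logics are undecidable; see \cite[Chapter 17]{cz} and, for transitive tense logics, the recent work of Chen and Takahashi \cite{ct}. Closest to our third lower bound are Thomason's reduction of second-order logic to frame consequence \cite{tho} and Kracht's logics that need very large frames \cite{kra}. Kracht also reports an extension of $K4$, due to Chagrov, whose frames must reach size $\beth_\omega$.

The reductions of Thomason and Kracht can use converse or non-transitive modalities. We have to work with much less. Our lower bounds hold when knowledge satisfies $\Grz$ and belief is given by an idempotent function. Both operators are very simple on their own; for instance, every normal extension of $S4.3$ is decidable and has the finite model property \cite{bull, fine71}. Moreover, a single non-collapsing model refutes (\ref{col}), so our axioms must control all models with more than two propositions. We therefore build frames in which a copy of a prescribed structure can be recovered from \textit{any} contingent proposition. All three operators are needed for this. If $\alpha$ omits one of them, or includes one of two interaction axioms of Stalnaker \cite{sta}, then two fixed frames with two worlds decide the collapse (Theorem \ref{two}).

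\section{Language and calculus}

Formulas are built from variables by the Boolean connectives and $\square, K, B$. We write $\hK\varphi:=\neg K\neg\varphi$ and $\hB\varphi:=\neg B\neg\varphi$. The axioms of $\BKE$ are the classical tautologies, the distribution schemes for the three operators, $\neg B\bot$, and
\begin{gather*}
\square\varphi\rightarrow K\varphi,\qquad K\varphi\rightarrow\varphi,\qquad K\varphi\rightarrow B\varphi,\\
\square\varphi\rightarrow\square\square\varphi,\qquad \neg\square\varphi\rightarrow\square\neg\square\varphi.
\end{gather*}
The rules are modus ponens and axiom necessitation, which yields $\square\varphi$ for each axiom $\varphi$. Throughout, $\Lambda$ is a consistent normal extension of $S4$, written with the operator $K$.

\begin{definition}
For a formula $\alpha$, the system $\BKE(\Lambda,\alpha)$ has as further axioms all substitution instances of $\alpha$, of the members of $\Lambda$, and of
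\begin{equation*}
Bx\rightarrow BBx,\qquad \neg Bx\rightarrow B\neg Bx.
\end{equation*}
Axiom necessitation applies to these axioms as well.
\end{definition}

Put $\mathit{bd}_0:=\bot$ and $\mathit{bd}_{h+1}:=x_h\rightarrow K(\hK x_h\vee\mathit{bd}_h)$. The Sahlqvist formula $\mathit{bd}_h$ is valid on a preorder iff there is no chain of more than $h$ clusters. The logic $\Lambda$ has \textit{finite depth} if it contains some $\mathit{bd}_h$, and \textit{infinite depth} otherwise. The logic of finite linear orders is $\Grz$. It is valid on every partial order in which the successors of each point form a chain without infinite ascending sequences.

\begin{fact}[Maksimova \cite{mak}; see {\cite[Section 12.4]{cz}}]\label{maks}
If $\Lambda$ has infinite depth, then $\Lambda\subseteq\Grz$.
\end{fact}

\section{Semantics}

The models of \cite{lp} can be described as follows. A \textit{model} is a Boolean algebra with $0\neq1$ and with operations $K$, $B$ that preserve $1$ and binary meets, such that $Ka\le a\wedge Ba$ and $B0=0$. Evidence is given by $\square1=1$ and $\square a=0$ for $a\ne1$. A formula is \textit{valid} in a model if it has value $1$ under all assignments.\footnote{In \cite{lp}, a model also has a designated ultrafilter of true propositions, and a frame has a designated world. These can be chosen freely and do not affect validity.} A \textit{model of} a system is a model in which its axioms are valid. A model \textit{collapses} if $K=\square$. The two-element model, which we call \textit{trivial}, collapses.

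A \textit{frame} is a model given by an algebra $P$ of subsets of a set $W$ and by filters $E_K(w)$, $E_B(w)$ of $P$, with $KX=\{w\mid X\in E_K(w)\}$ and likewise for $B$. It is \textit{full} if $P=\Pow(W)$. A full frame is \textit{relational} if its filters are principal, generated by sets $R_K(w)$ and $R_B(w)$. Thus the relational frames are the Kripke frames. Every model is isomorphic to a frame, and every finite model to a relational frame.

\begin{fact}\label{compl}
$\BKE(\Lambda,\alpha)$ derives (\ref{col}) iff all its models collapse.
\end{fact}

This follows from the proofs of soundness and completeness in \cite[Theorems 3.4 and 3.8]{lp}. By axiom necessitation, every instance of a new axiom denotes $1$ in the Lindenbaum model constructed there, so the new axioms are valid in it.

\begin{definition}
$\Der(\Lambda)$ is the set of all $\alpha$ such that $\BKE(\Lambda,\alpha)$ derives (\ref{col}). $\Full(\Lambda)$ and $\Rel(\Lambda)$ are the sets of all $\alpha$ such that all full frames, respectively all relational frames, of $\BKE(\Lambda,\alpha)$ collapse.
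\end{definition}

Clearly, $\Der(\Lambda)\subseteq\Full(\Lambda)\subseteq\Rel(\Lambda)$.

We will specify axioms by \textit{conditions}, that is, Boolean combinations of equations between $\square$-free formulas. Here $\varphi\le\psi$ abbreviates $\varphi\wedge\psi=\varphi$. The \textit{axiom of} a condition $\Phi$ is obtained by replacing each equation $\varphi=\psi$ with the propositional identity $\square(\varphi\leftrightarrow\psi)$. It is valid in a model iff $\Phi$ holds there under all assignments.

\begin{remark}\label{local}
Conditions can also be evaluated locally. Consider a relational frame with $R_K$ transitive. Call $C\subseteq W$ closed if $R_K(w)\subseteq C$ for all $w\in C$. Since $R_B\subseteq R_K$, the map $X\mapsto X\cap C$ onto $\Pow(C)$ then commutes with all $\square$-free formulas. Let $O$ be a $\square$-free formula whose value is closed, and let $\Phi^O$ result from $\Phi$ by replacing each $\varphi=\psi$ with $K(O\rightarrow(\varphi\leftrightarrow\psi))$. Then $\Phi^O$ is true at $w$ iff $\Phi$ holds in $\Pow(R_K(w)\cap O)$ under the restricted assignment.
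\end{remark}

\section{Small models}

The next lemma adapts Segerberg's argument for transitive logics of finite depth \cite{seg}. See \cite{sha} for this method in the polymodal setting.

\begin{lemma}\label{lf}
For all $h,k$ there is a number $n$ such that, in every model of $\BKE(S4,\mathit{bd}_h)$, any $k$ elements generate a submodel with at most $n$ elements.
\end{lemma}

\begin{proof}
Embed the model into the relational frame of its ultrafilters. By Sahlqvist's theorem, $R_K$ is a preorder of depth at most $h$, and $R_B\subseteq R_K$ is serial, transitive and Euclidean. Hence $R_B(v)=R_B(w)$ for all $v\in R_B(w)$, and $R_B(w)$ lies in a single $R_K$-cluster. Let $c(w)$ record which of the $k$ generators contain $w$, and let $[w]$ be the cluster of $w$. By induction on the depth of $w$, define
\begin{align*}
b(w)&:=\begin{cases}(0,\{c(v)\mid v\in R_B(w)\}),&\text{if }R_B(w)\subseteq[w],\\
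(1,\{\tau(v)\mid v\in R_B(w)\}),&\text{otherwise,}\end{cases}\\
\tau(w)&:=\big(c(w),\ b(w),\ \{(c(v),b(v))\mid v\in[w]\},\ \{\tau(v)\mid v\in R_K(w)\smallsetminus[w]\}\big).
\end{align*}
The number of values of $\tau$ is bounded in terms of $h$ and $k$. The last two components are constant on clusters, so $\tau(w)$ determines $\{\tau(v)\mid v\in R_K(w)\}$. It also determines $\{\tau(v)\mid v\in R_B(w)\}$. This is immediate in the second case, and in the first case $b(v)=b(w)$ for all $v\in R_B(w)$. So the unions of fibres of $\tau$ form a submodel that contains the generators.
\end{proof}

Let $\mathcal{F}_1$ be the relational frame on $\{0,1\}$ in which both relations are the identity. Let $\mathcal{F}_2$ be the one with $R_K(0)=R_B(0)=R_B(1)=\{0\}$ and $R_K(1)=\{0,1\}$. Both are non-collapsing models of $\BKE(S4,\top)$. Every consistent $\Lambda\supseteq S4$ is valid on a single reflexive point, hence on $\mathcal{F}_1$.

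\begin{theorem}\label{fin}
If $\Lambda$ has finite depth, then $\Der(\Lambda)=\Full(\Lambda)=\Rel(\Lambda)$, and this set is NP-complete.
\end{theorem}

\begin{proof}
Suppose $Ka\ne\square a$ in a model of $\BKE(\Lambda,\alpha)$. By Lemma \ref{lf}, the submodel generated by $a$ has at most $n$ elements, where $n$ depends only on $\Lambda$. It is a non-collapsing relational frame of the same system. This proves the equalities.

Up to isomorphism, $\BKE(\Lambda,\top)$ has finitely many non-collapsing models with at most $n$ elements, and $\alpha\in\Der(\Lambda)$ iff each of them has an assignment refuting $\alpha$. This is an NP condition. Finally, a formula without modal operators belongs to $\Der(\Lambda)$ iff it is not a tautology: tautologies are valid in $\mathcal{F}_1$, and the other formulas are valid in no model.
\end{proof}

\begin{theorem}\label{two}
Let $\Lambda$ have any depth. Suppose that $\alpha$ omits one of $\square,K,B$, or has $Bx\rightarrow KBx$ or $Bx\rightarrow BKx$ as a conjunct. If $\alpha\notin\Der(\Lambda)$, then $\mathcal{F}_1$ or $\mathcal{F}_2$ is a model of $\BKE(\Lambda,\alpha)$. Hence, for such $\alpha$, the three problems coincide and are in NP.
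\end{theorem}

\begin{proof}
Take a non-collapsing model of the system. If $\alpha$ omits $\square$, then it is valid in the direct square of the trivial submodel, hence in $\mathcal{F}_1$.

For the other cases, choose $c=Kc$ with $0<c<1$ and put $a:=c\vee K\neg c$. If $a=1$, then $K$ fixes $c$ and $\neg c$. So does $B$, because $Bc\wedge B\neg c=0$. Then $\{0,c,\neg c,1\}$ is a submodel isomorphic to $\mathcal{F}_1$.

Now let $a<1$. We have $Ka=a>0$ and $K\neg a\le K\neg c\wedge\neg a=0$. So $\{0,a,\neg a,1\}$ is a copy of $\mathcal{F}_2$ with respect to $K$ and $\square$. Thus $\mathcal{F}_2$ validates $\Lambda$, and it validates $\alpha$ if $\alpha$ omits $B$. If $Ba=1$, then $B\neg a=0$, the copy also respects $B$, and we are done. If $Ba<1$, then by introspection $\{0,Ba,\neg Ba,1\}$ is a copy of $\mathcal{F}_1$ with respect to $B$ and $\square$. This settles the case that $\alpha$ omits $K$.

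It remains to see that each interaction axiom gives $Ba=1$. Note that $B\neg a\le\neg Ba\le\neg a$. The first axiom yields $B\neg a\le KB\neg a\le K\neg a=0$, and the second yields $B\neg a\le BK\neg a=0$. In both cases $\neg Ba\le B\neg Ba\le B\neg a=0$.
\end{proof}

\section{Linked trees}

We now construct the frames for the lower bounds. A \textit{tree} is a partial order with a least element in which the predecessors of every element are well-ordered. A \textit{branch} is a maximal chain.

\begin{definition}
A linked tree is a tree $(N,\le)$ with root $o$ and without maximal elements, together with a set $L(v)\subseteq\{u\mid o<u<v\}$ for every node $v\ne o$. We say that $v$ is linked to the members of $L(v)$.

Its frame is obtained by replacing each $v\neq o$ with a block of worlds: first the pointers $(v,u)$ for $u\in\{o\}\cup L(v)$, in the order of their targets $u$, and then $v$ itself. Let $\preceq$ be the resulting tree order. Put $f(v):=v$ for nodes and $f(v,u):=u$ for pointers, and
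\begin{equation*}
R_K(w):=\{w'\mid w'\preceq w\},\qquad R_B(w):=\{f(w)\}.
\end{equation*}
\end{definition}

Since $f(w)\preceq w$ and $f\circ f=f$, this is a relational frame of $\BKE(\Grz,\top)$. It does not collapse, as $K\{o\}=\{o\}$. The set $\hK X$ consists of the worlds at or after some member of $X$, and $\hB X=f^{-1}(X)$. Branches are closed, so by Remark \ref{local} a $\square$-free formula can be evaluated on each branch separately. We identify nodes with their singletons and use the following formulas:
\begin{align*}
\rho(y)&:=y\wedge\neg\hK(\hK y\wedge\neg y), & \mu(x)&:=\rho(\hK x\wedge\hB\hK x),\\
\aft(x)&:=\hK x\wedge\neg x, & x^+&:=\mu(\aft(x)),\\
\nxt(x,y)&:=\mu(\aft(x)\wedge\hB y), & \ptr(x)&:=\aft(x)\wedge\neg\hK(x^+).
\end{align*}
We write $x^{+j}$ for the $j$-fold iterate of $^+$. All these formulas vanish when their first argument does.

\begin{lemma}\label{nav}
The following hold on any branch, where $u,v\ne o$ are nodes of the branch.
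\begin{enumerate}
\item If $X\ne\varnothing$ and $o\notin X$, then $\mu(X)$ is the first node at or after $\min X$.
\item $v^+$ is the next node after $v$, and $\ptr(v)$ is the set of pointers in the block of $v^+$.
\item If $u\le v$, then $\nxt(v,u)$ is the first node after $v$ that is linked to $u$, provided there is one.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w$ be the node in question and $Y:=\hK X\wedge\hB\hK X$. Then $w\in Y$. Any earlier world of $\hK X$ is a pointer whose target is a node before $w$, hence before $\min X$. So $w=\min Y$. The world immediately after $w$ is a pointer to $o$, and it is not in $Y$ because $o\notin\hK X$. Thus $\rho(Y)=\{w\}$.

Parts (ii) and (iii) follow, since $\aft(v)$ is the set of worlds after $v$, and $\aft(v)\wedge\hB u$ is the set of pointers to $u$ among them.
\end{proof}

Let $\mathcal{A}=(D,Q_1,\dots,Q_m)$ be a structure with $D\neq\varnothing$ and $Q_j\subseteq D^{r+1}$, where $m,r\ge1$. Relations of smaller arity are represented by repeating their first argument. Fix two well-orders $<_0$ and $<_1$ of $D$.

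\begin{definition}\label{seg}
A segment for $\mathcal{A}$ is a well-ordered sequence of nodes
\begin{equation*}
g_0,\ Z_0,\ g_1,\ Z_1,\ \dots,\ g_{r+1},\ Z_{r+1},\ g_{r+2}.
\end{equation*}
The $g_i$ are single nodes, called separators. A separator is linked to all its predecessors in the tree except $o$. The zones $Z_i$ have only the following links, all within the same segment.
\begin{itemize}
\item $Z_0$ is a copy of $D$, ordered by $<_0$, without links.
\item $Z_1$ consists of nodes $[x]$ for $x\in D$, ordered by $<_1$, with $[x]$ linked to $x$.
\item For $1\le i\le r$, the zone $Z_{i+1}$ is a well-ordered sequence of rows, one for each $s\in D^i$. The row of $s$ starts with a head, which is linked to $[s]$. If $i<r$, it continues with nodes $[sx]$ for $x\in D$, where $[sx]$ is linked to $x$. If $i=r$, it continues with $m$ nodes, the $j$-th of which is linked to all $y$ with $Q_j(s,y)$.
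\end{itemize}
\end{definition}

\begin{definition}
$\mathcal{C}(\mathcal{A})$ is the frame of the chain formed by $o$ and then $\omega$ consecutive segments.

Suppose that the relations of $\mathcal{A}$ include a unary $U$ and a binary $\varepsilon$. The tail for $v\in D$ is a zone of three nodes, linked respectively to
\begin{equation*}
L_1:=\{u\in U\mid u\,\varepsilon\,v\},\qquad L_2:=U\smallsetminus L_1,\qquad L_3:=\{v\}
\end{equation*}
in the zone $Z_0$ of the preceding segment, followed by a separator. $\mathcal{T}(\mathcal{A})$ is the frame of the following tree. After $o$ comes a segment. After each segment, the tree splits into the tails for all $v\in D$. After each tail comes a new segment, and so on for $\omega$ rounds.
\end{definition}

The next formulas locate a segment, starting from an arbitrary proposition $p$. We suppress the variable $p$ in the notation.
\begin{align*}
\mathsf{u}_0&:=\mu(\hK p\wedge\hK\neg p), & \mathsf{u}_{i+1}&:=\nxt(\mathsf{u}_i,\mathsf{u}_i),\\
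\g_0&:=\mu\Big(\bigvee_{1\le i\le r+4}(\mathsf{u}_i^+\wedge\mathsf{u}_{i+1})\Big), & \g_{i+1}&:=\nxt(\g_i,\g_i).
\end{align*}
The structure is then read off by the formulas
\begin{align*}
\dd&:=\aft(\g_0)\wedge\hB\,\aft(\g_0)\wedge\neg\hK(\aft(\g_0)\wedge\hB\g_0),\\
\langle x_1\rangle&:=\nxt(\g_1,x_1),\\
\langle x_1,\dots,x_{i+1}\rangle&:=\nxt\big(\nxt(\g_{i+1},\langle x_1,\dots,x_i\rangle),\,x_{i+1}\big)\qquad(1\le i<r)
\end{align*}
and by the conditions
\begin{align*}
\El(x)&:\Leftrightarrow\ 0\ne x\le\dd\ \text{ and }\ \mu(x)=x,\\
Q_j^*(x_1,\dots,x_r,y)&:\Leftrightarrow\ \ptr\big(\nxt(\g_{r+1},\langle x_1,\dots,x_r\rangle)^{+(j-1)}\big)\wedge\hB y\ne0.
\end{align*}

\begin{lemma}\label{read}
Assign a set $a$ to $p$ in $\mathcal{C}(\mathcal{A})$ or $\mathcal{T}(\mathcal{A})$, and let $C$ be a branch. If $C\subseteq a$ or $C\cap a=\varnothing$, then all $\g_i$ vanish on $C$. Otherwise there is a segment on $C$ such that, in $\Pow(C)$:
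\begin{enumerate}
\item $\g_0,\g_1,\dots$ are the consecutive separators of $C$, starting with the node $g_0$ of this segment, and $\dd=Z_0$;
\item $\El(X)$ holds iff $X$ is a singleton contained in $Z_0$;
\item $\langle s\rangle=[s]$ for $s\in D^i$ and $1\le i\le r$;
\item for $s\in D^r$ and $Y\subseteq Z_0$, $Q_j^*(s,Y)$ holds iff $Q_j(s,y)$ for some $y\in Y$.
\end{enumerate}
Parts (ii) and (iv) remain true if $C$ is cut down to the worlds before $g_{r+2}$.
\end{lemma}

\begin{proof}
In the first case, $\hK p\wedge\hK\neg p$ vanishes on $C$. In the second case it is non-empty and omits $o$, so $\mathsf{u}_0$ is a node other than $o$.

A node in a zone is linked only to nodes of earlier zones. Hence $\nxt(v,v)$ is the first separator after $v$, for every node $v\neq o$, and $\mathsf{u}_1,\mathsf{u}_2,\dots$ are consecutive separators. As zones are non-empty, $\mathsf{u}_i^+=\mathsf{u}_{i+1}$ holds iff $\mathsf{u}_{i+1}$ starts a segment. Among any $r+4$ consecutive separators, one starts a segment. This proves the claim about the $\g_i$.

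The first pointer to $g_0$ is $(g_1,g_0)$. The worlds strictly between $g_0$ and this pointer are the nodes of $Z_0$ and some pointers with targets before $g_0$. So $\dd=Z_0$, and (ii) follows from Lemma \ref{nav}(i).

The first node after $g_1$ linked to $x$ is $[x]$. For $s\in D^i$, the first node after $g_{i+1}$ linked to $[s]$ is the head of the row of $s$. If $i<r$, the first node after this head linked to $x$ is $[sx]$. This gives (iii). If $i=r$, the formula $\ptr(\dots)$ in $Q_j^*$ denotes the pointers of the $j$-th node after the head. Since $o\notin Y$, we get (iv). The last claim holds because all sets compared in (ii) and (iv) lie before $g_{r+2}$.
\end{proof}

If $a\ne\varnothing,W$, then some branch falls under the second case, because all branches contain $o$.

\section{Lower bounds}

Hardness in this section refers to computable many-one reductions. We first put some classical problems into the form we need.

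An \textit{$\omega$-sentence} is a universal first-order sentence without equality, in a language with a constant $0$, a unary function $S$ and relation symbols, among them a binary $\lhd$. An \textit{$\omega$-model} of it is a model on the natural numbers with the usual $0$ and $S$.

\begin{fact}\label{omega}
The set of $\omega$-sentences that have an $\omega$-model is $\Pi^0_1$-hard. The set of those that have an $\omega$-model with $\lhd$ well-founded is $\Sigma^1_2$-hard.
\end{fact}

\begin{proof}
Let $F^Z$ be primitive recursive in a set $Z$. Take a predicate for $Z$ and a relation symbol for the graph of each function in the definition of $F^Z$. Write the defining equations as universal implications. For instance, a recursion defining $H$ from $G_0,G_1$ becomes
\begin{equation*}
G_0(\bar x,z)\rightarrow H(\bar x,0,z),\qquad H(\bar x,n,z)\wedge G_1(\bar x,n,z,z')\rightarrow H(\bar x,Sn,z'),
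\end{equation*}
and the characteristic function $G$ of $Z$ becomes $Z(x)\rightarrow G(x,S0)$ and $\neg Z(x)\rightarrow G(x,0)$. The true graphs satisfy these implications, and in every $\omega$-model each relation contains the true graph.

For the first claim, let $\exists t\,F(e,t)=0$ define the halting problem and add $\neg F(S^e0,t,0)$. For the second, let $A$ be $\Sigma^1_2$. By the tree normal form of $\Pi^1_1$ predicates \cite[Chapter 16]{rog}, there is an $F$ such that $e\in A$ iff, for some $Z$, the relation $\{(x,y)\mid\exists t\,F^Z(e,x,y,t)=0\}$ is well-founded. Add $F(S^e0,x,y,t,0)\rightarrow x\lhd y$.
\end{proof}

\begin{theorem}\label{chain}
From an $\omega$-sentence $\theta$ one can compute formulas $\alpha_\theta$ and $\alpha'_\theta$ with the following properties.
\begin{enumerate}
\item If $\theta$ has an $\omega$-model, then $\BKE(\Grz,\alpha_\theta)$ has a non-collapsing relational frame. Otherwise, every model of $\BKE(S4,\alpha_\theta)$ is trivial.
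\item If $\theta$ has an $\omega$-model with $\lhd$ well-founded, then $\BKE(\Grz,\alpha'_\theta)$ has a non-collapsing relational frame. Otherwise, every countably complete model of $\BKE(S4,\alpha'_\theta)$ is trivial.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\theta=\forall x_1\dots x_n\,\theta_0$, with relation symbols $Q_1,\dots,Q_m$ padded to a common arity $r+1$. Let $\theta_0^*$ be the condition obtained by reading $0$ as $\g_0^+$, $Sx$ as $x^+$ and $Q_j$ as $Q_j^*$. Consider the following conditions, each under the hypothesis $0\ne p\ne1$.
\begin{itemize}
\item[] (C1) $\El(\g_0^+)$; and if $\El(x)$, then $\El(x^+)$.
\item[] (C2) If $\El(x_1),\dots,\El(x_n)$, then $\theta_0^*$.
\item[] (C3) If $\El(x)$, $\El(y)$ and $x\lhd^*y$, then $0\ne\langle y\rangle\le\hK\langle x\rangle$ and $\langle x\rangle\wedge\hK\langle y\rangle=0$.
\item[] (C4) If $x\wedge y=0$, $x\le\hK y$ and $y\le\hK x$, then $x=0$.
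\end{itemize}
Let $\alpha_\theta$ be the axiom of the conjunction of (C1) and (C2), and $\alpha'_\theta$ that of all four conditions.

Suppose $\mathcal{A}$ is an $\omega$-model of $\theta$, and let $<_0$ be the natural order. By Lemmas \ref{nav} and \ref{read}, $\mathcal{C}(\mathcal{A})$ satisfies (C1) and (C2), for any choice of $<_1$. It satisfies (C4), because the least world of $x\cup y$ would belong to both $x$ and $y$. If $\lhd$ is well-founded, choose a well-order $<_1$ extending it. Then $x\lhd y$ implies that $[x]$ precedes $[y]$, which is (C3).

Conversely, take a non-trivial model of $\BKE(S4,\alpha_\theta)$ and assign to $p$ an element other than $0$ and $1$. Put $c_k:=\g_0^{+(k+1)}$. By (C1), every $c_k$ satisfies $\El$. Define $Q_j(k_1,\dots,k_{r+1})$ to hold iff $Q_j^*(c_{k_1},\dots,c_{k_{r+1}})$. By (C2), and since $\theta$ does not contain equality, this is an $\omega$-model of $\theta$.

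Assume in addition that the model is countably complete and validates $\alpha'_\theta$. We show that $\lhd$ is well-founded by the alternating-join argument known from \cite{fine74, ger1, lit}. Suppose $k_{i+1}\lhd k_i$ for all $i$, and put $z_i:=\langle c_{k_i}\rangle$. By (C3),
\begin{equation*}
0\ne z_i\le\hK z_{i+1}\qquad\text{and}\qquad z_{i+1}\wedge\hK z_i=0.
\end{equation*}
As $\hK$ is a closure operator, $i\le j$ implies $z_i\le\hK z_j$, hence $z_i\wedge z_{j+1}=0$. So $x:=\bigvee_i z_{2i}$ and $y:=\bigvee_i z_{2i+1}$ are disjoint. Monotonicity of $\hK$ gives $x\le\hK y$ and $y\le\hK x$. Since $x\ne0$, this contradicts (C4).
\end{proof}

A small change in the chain separates full frames from relational ones. The use of a non-principal ultrafilter for such a separation goes back to \cite{ger2}.

\begin{theorem}\label{ghost}
There is a formula $\gamma$ such that $\BKE(\Grz,\gamma)$ has a non-collapsing full frame, whereas every relational frame of $\BKE(S4,\gamma)$ is trivial.
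\end{theorem}

\begin{proof}
Let $r=m=1$, and let $\gamma$ be the axiom of the following conditions, under the hypothesis $0\ne p\ne1$.
\begin{itemize}
\item[] (F1) $Q_1^*(\g_0^+,\dd)$.
\item[] (F2) If $0\ne y\le\dd$, then $0\ne\mu(y)\le y$ and $Q_1^*(\g_0^+,\mu(y))$ fails.
\end{itemize}
In a relational frame, $\hB$ preserves arbitrary unions. If the frame is non-trivial, choose $p\neq0,1$. Then (F1) yields a world $w\in\dd$ with $Q_1^*(\g_0^+,\{w\})$. This contradicts (F2) for $y=\{w\}$.

Now let $\mathcal{A}=(\omega,\varnothing)$, and let $\mathcal{U}$ be a non-principal ultrafilter on $\omega$. In each row of each zone $Z_2$ of $\mathcal{C}(\mathcal{A})$, insert a new world $w$ immediately before the last node. Put $E_B(w):=\{X\mid X\cap Z_0\in\mathcal{U}\}$, with $Z_0$ taken from the same segment. Knowledge is still given by a well-order, and $E_K(w)\subseteq E_B(w)$ because $Z_0$ precedes $w$. The operator $B$ is a Boolean endomorphism. It is idempotent, since $BX$ depends only on the nodes in $X$ and contains the same nodes as $X$. So we have a non-collapsing full frame of $\BKE(\Grz,\top)$.

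A new world belongs to no set $\hB u$ with $u$ a node. It belongs to $\hB\hK X$ only if some node before it lies in $\hK X$. So the computations in Lemmas \ref{nav} and \ref{read}(i)--(iii) are unchanged, with the new worlds counted as pointers. For $Y\subseteq Z_0$, the condition $Q_1^*(\g_0^+,Y)$ now says that $Y\in\mathcal{U}$. This gives (F1) and (F2).
\end{proof}

We turn to second-order logic, with its full semantics. Consider universal relational sentences with equality, whose symbols include a unary $U$ and a binary $\varepsilon$, and in which some symbols of the maximal arity $r+1$ are \textit{marked}. Call a model of such a sentence \textit{standard} if each marked $Q_j$ satisfies $\forall\bar x\exists y\,Q_j(\bar x,y)$, and each subset of $U$ has the form $\{u\in U\mid u\,\varepsilon\,v\}$. The following is a version of Hintikka's reduction \cite{hin}.

\begin{fact}\label{so}
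From a second-order sentence $\sigma$ one can compute such a sentence $\theta$ so that $\theta$ has a standard model if $\sigma$ has a model, and every standard model of $\theta$ has a subset that carries a model of $\sigma$.
\end{fact}

\begin{proof}
We may assume that $\sigma$ has no non-logical symbols and that its second-order variables are relation variables of one arity $k$. Take a predicate $A$ and a function symbol $\pi$. Let $\sigma'$ be the first-order sentence saying that $A\ne\varnothing$, that $\pi$ maps $A^k$ injectively into $U$, and that $\sigma$ holds on $A$ when each $X(\bar x)$ is read as $\pi(\bar x)\,\varepsilon\,v_X$, with $v_X$ ranging over the whole domain. A model of $\sigma$ extends to a model of $\sigma'$ in which all subsets of $U$ are represented. In any such model of $\sigma'$, the set $A$ satisfies $\sigma$.

Bring $\sigma'$ into relational Skolem normal form $\forall x_1\dots x_r\exists y_1\dots y_l\,\chi$, where $r$ is made large enough by dummy variables. With new marked symbols $F_i$, put $\theta:=\forall\bar x\bar y\,(\bigwedge_iF_i(\bar x,y_i)\rightarrow\chi)$.
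\end{proof}

\begin{theorem}\label{tree}
From a second-order sentence $\sigma$ one can compute a formula $\beta_\sigma$ with the following properties.
\begin{enumerate}
\item If $\sigma$ has a model, then $\BKE(\Grz,\beta_\sigma)$ has a non-collapsing relational frame.
\item If $\BKE(S4,\beta_\sigma)$ has a non-trivial relational frame on a set $W$, then $\sigma$ has a model of cardinality at most $|W|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta=\forall x_1\dots x_n\,\theta_0$ be given by Fact \ref{so}, and obtain $\theta_0^*$ by reading $Q_j$ as $Q_j^*$. Let $\Phi$ be the conjunction of the following conditions:
\begin{itemize}
\item $\dd\ne0$; and if $0\ne x\le\dd$, then $0\ne\mu(x)\le x$;
\item if $\El(x_1),\dots,\El(x_n)$, then $\theta_0^*$;
\item if $\El(x_1),\dots,\El(x_r)$, then $Q_j^*(x_1,\dots,x_r,\dd)$, for each marked $Q_j$.
\end{itemize}
In a tree, one proposition may select many segments at once. We therefore evaluate $\Phi$ locally, at the end of each selected segment. Put
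\begin{gather*}
\ee:=\g_{r+2},\qquad \tl:=\g_{r+3},\qquad O:=K\neg\ee,\\
\lambda_i(y):=\hK\big(\ptr(\ee^{+(i-1)})\wedge\hB(y\wedge\dd\wedge O)\big)\qquad(i=1,2,3).
\end{gather*}
Let $\Psi_1$ be the conjunction of $\El(x)$, $\El(y)$, $U^*(x)$ and $x\,\varepsilon^*y$. Let $\Psi_2$ be the same with the last conjunct negated. Define $\beta_\sigma$ as the axiom of the conjunction of:
\begin{itemize}
\item[] (T1) $K(Kx\rightarrow y)\vee K(Ky\rightarrow x)=1$.
\item[] (T2) If $0\ne p\ne1$, then $\ee\ne0$.
\item[] (T3) $\ee\le\Phi^O$.
\item[] (T4) $\tl\le\lambda_3(1)$, and $\tl\wedge\lambda_3(y)\wedge\Psi_i^O\le\lambda_i(x)$ for $i=1,2$.
\item[] (T5) If $0\ne z\le\ee$, then $\tl\wedge\hK z\wedge\neg\lambda_1(\neg x)\wedge\neg\lambda_2(x)\ne0$.
\end{itemize}

(i) Let $\mathcal{A}$ be a standard model of $\theta$, and fix an assignment in $\mathcal{T}(\mathcal{A})$. Condition (T1) holds in every tree, and (T2) follows from Lemma \ref{read}. By the same lemma, a world $w\in\ee$ is the last node of a segment, and this segment is the one selected on every branch through $w$. The set $R_K(w)\cap O$ consists of the worlds before $w$. Hence (T3) follows from Lemmas \ref{nav} and \ref{read} and Remark \ref{local}.

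The worlds of $\tl$ are exactly the last nodes of the tails that immediately follow some $w\in\ee$. Let $t$ end the tail for $v$. Then $R_K(t)\cap O=R_K(w)\cap O$, and $t\in\lambda_i(Y)$ iff $Y$ meets the set $L_i$ of this tail. In particular $t\in\lambda_3(1)$. If $t\in\lambda_3(y)\wedge\Psi_i^O$, then $y$ restricts to $\{v\}$ and $x$ restricts to a singleton contained in $L_i$. This proves (T4). For (T5), take $w\in z$. In the segment of $w$, choose $v$ with $x\cap U=\{u\in U\mid u\,\varepsilon\,v\}$. The tail for $v$ has $L_1\subseteq x$ and $L_2\cap x=\varnothing$, so its last node is the required world.

(ii) Assign to $p$ a set other than $\varnothing$ and $W$. By (T2) there is a world $w\in\ee$. Put $C:=R_K(w)\cap O$ and $D:=\dd\cap C$. By (T3) and Remark \ref{local}, $\Phi$ holds in $\Pow(C)$ for all values of the variables other than $p$. Its first clause shows that $D\ne\varnothing$ and that all singletons in $D$ satisfy $\El$. Define $Q_j$ on $D$ by evaluating $Q_j^*$ on singletons in $\Pow(C)$. The second clause shows that this structure satisfies $\theta$. Since $\hB$ preserves unions, the third clause gives $\forall\bar x\exists y\,Q_j(\bar x,y)$ for each marked $Q_j$.

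It remains to represent a given $X\subseteq U$. By (T5) with $z=\{w\}$ and $x=X$, there is a world $t\in\tl$ with
\begin{equation}\label{wit}
w\in R_K(t),\qquad t\notin\lambda_1(W\smallsetminus X),\qquad t\notin\lambda_2(X).
\end{equation}
We claim that $R_K(t)\cap O=C$. The inclusion $\supseteq$ holds by transitivity. Let $w'\in R_K(t)\cap O$. By (T1), either $w\in R_K(w')$ or $w'\in R_K(w)$. The former is impossible because $w'\in K\neg\ee$. This proves the claim.

By (T4), $t\in\lambda_3(1)$. Since $\lambda_3$ preserves unions, $t\in\lambda_3(\{v\})$ for some world $v$. By the definition of $\lambda_3$, this world lies in $\dd\cap O\cap R_K(t)=D$. Now let $u\in U$, and apply (T4) with $x=\{u\}$ and $y=\{v\}$. By the claim, $\Psi_i^O$ is true at $t$ iff $\Psi_i$ holds in $\Pow(C)$. If $u\,\varepsilon\,v$, we get $t\in\lambda_1(\{u\})$, so $u\in X$ by (\ref{wit}). Otherwise we get $t\in\lambda_2(\{u\})$, so $u\notin X$. Thus $v$ represents $X$. We have found a standard model of $\theta$ on $D\subseteq W$, and Fact \ref{so} applies.
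\end{proof}

\begin{remark}
Let $\Lambda$ have infinite depth. There is a second-order sentence $\sigma$ that has a model iff the continuum hypothesis fails. By Fact \ref{maks} and Theorem \ref{tree}, $\beta_\sigma\in\Rel(\Lambda)$ is then equivalent to the continuum hypothesis. If $\sigma$ axiomatizes second-order ZFC, then $\BKE(\Lambda,\beta_\sigma)$ has a non-collapsing relational frame iff there is an inaccessible cardinal, and no such frame is smaller than the first inaccessible.
\end{remark}

\begin{corollary}[Dichotomy]\label{main}
Let $\Lambda$ be a consistent normal extension of $S4$.
\begin{enumerate}
\item If $\Lambda$ has finite depth, then $\Der(\Lambda)=\Full(\Lambda)=\Rel(\Lambda)$, and this set is NP-complete.
\item If $\Lambda$ has infinite depth, then $\Der(\Lambda)\subsetneq\Full(\Lambda)\subsetneq\Rel(\Lambda)$. The first set is $\Sigma^0_1$-hard, the second is $\Pi^1_2$-hard, and second-order validity reduces to the third. If $\Lambda$ is also finitely axiomatizable, then $\Der(\Lambda)$ is $\Sigma^0_1$-complete and $\Rel(\Lambda)$ is many-one equivalent to second-order validity.
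\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{fin}. In (ii) we have $S4\subseteq\Lambda\subseteq\Grz$ by Fact \ref{maks}. By Theorem \ref{chain} and Fact \ref{compl}, $\alpha_\theta\in\Der(\Lambda)$ iff $\theta$ has no $\omega$-model. Since full frames are countably complete, $\alpha'_\theta\in\Full(\Lambda)$ iff $\theta$ has no $\omega$-model with $\lhd$ well-founded. By Theorem \ref{tree}, $\beta_{\neg\sigma}\in\Rel(\Lambda)$ iff $\sigma$ is valid. Together with Fact \ref{omega}, this proves the three lower bounds.

The set $\{\theta\mid\alpha'_\theta\in\Der(\Grz)\}$ is recursively enumerable. So it is properly contained in the $\Pi^1_2$-hard set of all $\theta$ that have no $\omega$-model with $\lhd$ well-founded. Take $\theta$ in the difference. Then $\alpha'_\theta\notin\Der(\Lambda)$, although every countably complete model of $\BKE(\Lambda,\alpha'_\theta)$ is trivial. Thus the first inclusion is strict. The second is strict by Theorem \ref{ghost}.

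Finally, let $\Lambda$ be finitely axiomatizable. Then $\Der(\Lambda)$ is recursively enumerable. By the standard translation, $\alpha\in\Rel(\Lambda)$ is equivalent to the validity of a second-order sentence in $R_K$ and $R_B$ that is computable from $\alpha$.
\end{proof}

\end{document}
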